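# Sharp integrability conditions for neighboring feasible trajectories and HJB equations with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $\dot x\in F(t,x)$, measurable in $t$ and Lipschitz in $x$, in a compact set whose $C^{1,1}$ faces meet transversally. The velocity bound $M$, the Lipschitz constant and the inward pointing margin $\rho$ may depend on time. Under a smallness condition on short time intervals, we prove that feasible trajectories of all such systems can be approximated by interior ones, from arbitrary nearby interior points, if and only if $\int_0^T\rho(t)\big(\int_0^tM\big)^{-1}dt=\infty$. For a constant margin and a Lipschitz constant of order $M$, exponential integrability of $M$ yields a Hölder estimate, whereas approximation can fail in a convex subset of $\mathbb R^3$ with $M\in L^p$ for all $p<\infty$. For bounded data, the same criterion in reversed time governs uniqueness for the Hamilton–Jacobi–Bellman equation.

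**Mathematics Subject Classification.** 34A60, 49L25, 93C15.

**Keywords.** Differential inclusion, State constraints, Neighboring feasible trajectories, Exponential integrability, Hamilton–Jacobi–Bellman equation.

## 1. Introduction

This paper is concerned with the differential inclusion
$$\dot x\in F(t,x),\tag{DI}$$
subject to the constraint
$$x(t)\in\Omega\quad\text{for all }t\in[0,T].\tag{1.1}$$
An absolutely continuous solution of (DI) is an *$F$-trajectory*. It is *feasible* if (1.1) holds, and *interior* if it takes values in $\operatorname{Int}\Omega$. Given a feasible trajectory $x^*$, set
$$E(\varepsilon)\doteq\sup_{\substack{x_0\in\operatorname{Int}\Omega\\|x_0-x^*(0)|\le\varepsilon}}\ \inf\big\{\|x-x^*\|_{L^\infty}\ \big|\ x\text{ is interior},\ x(0)=x_0\big\}.$$
The following question was raised by Facchi and Hoehener [7].

**Q:** Does $E(\varepsilon)$ tend to zero with $\varepsilon$, and at what rate?

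For a smooth boundary, linear estimates under Soner's inward pointing condition [12] were proved by Frankowska and Rampazzo [10]. At corners, and for reference trajectories that violate the constraint, linear and even Hölder estimates can fail [2, 4]. Linear estimates are recovered if $F$ is sufficiently regular in time [1, 4, 5], or under stronger inward pointing conditions [8, 9]. See also [3] for estimates under restrictions on the initial point.

In [7] it is shown that $E(\varepsilon)=O(\varepsilon^\beta)$ for every $\beta<1$, although $\Omega$ has corners and $F$ is only measurable in $t$. That theorem involves three constants: an inward margin $\rho$, a velocity bound $M$ and a Lipschitz constant $k$. In the Carathéodory theory such quantities are naturally functions of time. We determine how far the theorem extends in this direction.

In the first part of the paper we let $0<\rho\le M\le k$ be integrable functions such that
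$$\lim_{h\to0}\ \sup_{|I|\le h}\ \frac{\int_IM\,\int_Ik}{\int_I\rho}=0,\tag{W}$$
where $I$ runs over the subintervals of $[0,T]$. We prove that $E(\varepsilon)\to0$ for all systems with these bounds if and only if
$$\int_0^T\frac{\rho(t)}{\int_0^tM}\,dt=\infty.\tag{D}$$
We are not aware of an earlier criterion of this kind. The proof gives an explicit modulus. It is optimal, up to a constant in the exponent, when $k=M$ and $\rho/M$ is nondecreasing. We do not determine the best value of that constant. For constant $\rho\le1$ the results have the following consequences.

- If $M=1$ and $k\in L^q$, $q<\infty$, the worst-case Hölder exponent is $\min\{1,q\rho\}$, up to constant factors. Thus the theorem of [7] is already false for an integrable Lipschitz constant.
- If $k=M$ and $e^{qM}\in L^1$, the exponent is again of order $\min\{1,q\rho\}$.
- If $k=M$ belongs to every $L^p$ with $p<\infty$, then $E(\varepsilon)$ need not tend to zero. This happens for a convex $\Omega\subset\mathbb R^3$ and an $F$ that is independent of $x$ and contains a fixed ball about the origin.
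- If $k=M$, and $\Omega$ is smooth or planar, then $M\in L^2$ suffices for $E(\varepsilon)\to0$, and no exponent $p<2$ does.

The upper bound mixes the reference velocity with an inward one, as in [7, Lemma 3.3], but the proportion now varies over infinitely many time scales. The lower bound uses a path bouncing between two faces, an idea from [2, 4]. Here that path is feasible. The obstruction comes from moving its initial point along a curved edge: this produces a relative error of order $\varepsilon$ at every dyadic time scale, and (D) decides whether the errors can be absorbed.

In the second part we turn to the Bolza problem with bounded data and an outward margin that depends on time. Under (W), the uniqueness theorem of [7] for the Hamilton–Jacobi–Bellman equation holds for all such data exactly when (D) holds in reversed time.

Section 2 collects notation and standard facts. Section 3 contains the upper bound and Sect. 4 the examples. The Hamilton–Jacobi–Bellman equation is treated in Sect. 5.

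## 2. Preliminaries

### 2.1. Basic notations and definitions

We write $\overline B$ for the closed unit ball, $B(x,\varepsilon)$ for an open ball, $\operatorname{co}$ for the convex hull and $\mathbf e_i$ for the canonical basis vectors.

**Definition.** A triple of *weights* consists of integrable functions $\rho,M,k$ on $[0,T]$ with $0<\rho\le M\le k$ a.e. We set
$$r(t)\doteq\int_0^t\rho,\qquad m(t)\doteq\int_0^tM,\qquad \ell(t)\doteq\int_0^tk,\qquad J(t)\doteq\int_t^T\frac{\rho}{m},$$
and, for $c>0$ and $\varepsilon\in\,]0,1]$,
$$\omega_c(\varepsilon)\doteq\sup_{0<t\le T}\ \min\Big\{1,\frac{\varepsilon\,\ell(t)}{r(t)}\Big\}\,e^{-cJ(t)}.\tag{2.1}$$

Note that $\omega_c(\varepsilon)\ge\varepsilon$, and that $\omega_c(a\varepsilon)\ge a\,\omega_c(\varepsilon)$ for $a\le1$. Condition (D) means $J(0)=\infty$. It implies $\omega_c(\varepsilon)\to0$, because $\ell/r$ is bounded away from $t=0$.

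Condition (W) holds if $\rho$ and $M$ are constant. By the Cauchy–Schwarz inequality it also holds if $k=M$ and $M^2/\rho\in L^1$.

### 2.2. Some facts on differential inclusions

We use three classical results, for which see [6, 13].

*Existence.* Let $O\subset\mathbb R^n$ be open. Let $G:[a,T]\times O\rightsquigarrow\mathbb R^n$ be bounded, measurable in $t$ and upper semicontinuous in $x$, with nonempty compact convex values. Then from each point of $O$ there starts a $G$-trajectory that continues until time $T$ or until it reaches $\partial O$.

For the other two, let $\Omega$ be compact. Let $F:[0,T]\times\Omega\rightsquigarrow\mathbb R^n$ have nonempty closed values and be measurable in $t$, integrably bounded, and Lipschitz in $x$ with an integrable constant.

*Compactness.* If $F$ has convex values, the feasible trajectories form a compact set in the uniform norm.

*Relaxation.* Every interior $\operatorname{co}F$-trajectory is a uniform limit of $F$-trajectories with the same initial point.

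## 3. A neighboring feasible trajectories theorem

The constraint sets are those of [7].

**(SC)** $\Omega=\{x\in\mathbb R^n\mid\phi_i(x)\ge0,\ i=1,\dots,N\}$ is compact, $\phi_i\in C^{1,1}_{loc}$, and at each $x$ the gradients $\nabla\phi_i(x)$ with $i\in\mathcal I(x)\doteq\{i\mid\phi_i(x)=0\}$ are linearly independent.

Let $\Gamma\ge1$ bound all $|\nabla\phi_i|$ on $\operatorname{co}\Omega$. Given weights $\rho,M,k$, we assume that for some $L\ge1$ and $b>0$ the following hold.

**(B1)** $F:[0,T]\times\Omega\rightsquigarrow\mathbb R^n$ has nonempty closed values and is measurable in $t$.

**(B2)** For a.e. $t$, the map $F(t,\cdot)$ is $Lk(t)$-Lipschitz and has values in $LM(t)\overline B$.

**(B3)** For a.e. $t$ and all $x\in\Omega$, there is $v\in F(t,x)$ such that $\langle\nabla\phi_i(x),v\rangle\ge\rho(t)/L$ for all $i$ with $\phi_i(x)\le b$.

A pair $(\Omega,F)$ satisfying (SC) and (B1)–(B3) is called a *system* with weights $\rho,M,k$. The setting of [7] is that of constant weights: there (B3) follows from inward pointing on $\partial\Omega$ by Lipschitz continuity and a finite covering.

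**Theorem 3.1.** *Assume (SC), (B1)–(B3) and (W), and let $c\doteq1/(2\Gamma L^2)$. For every $z\in\Omega$ and $\kappa\in\,]0,1]$ there are $K,\varepsilon_0>0$ and a function $\varpi$ with $\varpi(0+)=0$ such that the following holds. Let $x^*$ be feasible with $x^*(0)=z$, let $0<\varepsilon\le\varepsilon_0$, and let $x_0\in\operatorname{Int}\Omega$ satisfy $|x_0-z|\le\varepsilon$. Then there is an interior trajectory $x$ with $x(0)=x_0$ and*
$$\|x-x^*\|_{L^\infty}\le K\omega,\tag{3.1}$$
*where one can take*

(i) *$\omega=\omega_c(\varepsilon)$, in every case;*

(ii) *$\omega=\varepsilon$, if $\phi_i(x_0)\ge\kappa\varepsilon$ for all $i\in\mathcal I(z)$;*

(iii) *$\omega=\varpi(\varepsilon)$, if $\phi_i(x_0)\ge\kappa\varepsilon$ for all $i\in\mathcal I(z)\setminus\{i_0\}$, for some $i_0\in\mathcal I(z)$.*

**Remark 3.1.** Under (W) we therefore have $E(\varepsilon)\to0$ if (D) holds, if at most one constraint is active at $z$, or if $n\le2$. For the last case, suppose that two constraints are active at $z\in\mathbb R^2$. They are local coordinates, so at every $x_0\in\Omega$ near $z$ one of them is at least $\kappa|x_0-z|$, for a fixed $\kappa$. Hence (iii) applies with $\varepsilon=|x_0-z|$.

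**Remark 3.2.** The change of time $s=m(t)$ is absolutely continuous together with its inverse. It replaces $F$ by $F/M$ and the weights by $\rho/M,\,1,\,k/M$. It preserves $r,\ell,J,\omega_c$, (W) and (D). We may thus assume that $M\equiv1$, so that $\rho\le1\le k$ and $J(t)=\int_t^T\rho(s)\,ds/s$.

For the rest of this section $M\equiv1$. By relaxation we may also assume that $F$ has convex values. Let $\pi(t,x)$ be the projection of $\dot x^*(t)$ on $F(t,x)$. With $C_0\doteq(\Gamma L+1)/b$, define
$$G(t,x)\doteq\{v\in F(t,x)\mid\langle\nabla\phi_i(x),v\rangle\ge\rho(t)/L-C_0\phi_i(x)\ \text{ for all }i\}.$$
This set contains the vector in (B3). For an absolutely continuous $\lambda:[0,T]\to[0,1]$ we consider
$$\dot x\in(1-\lambda(t))\,\pi(t,x)+\lambda(t)\,G(t,x),\tag{3.2}$$
to which the existence theorem applies in $\operatorname{Int}\Omega$. We write
$$\Lambda(t)\doteq\int_0^t\lambda,\qquad R(t)\doteq\int_0^t\lambda\rho,\qquad w_i\doteq\phi_i(x)-(1-\lambda)\phi_i(x^*).$$

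The first lemma describes the evolution of $w_i$. The second provides the function $\lambda$.

**Lemma 3.2.** *There are constants $C_1\ge3L$ and $C_2\ge1$, depending only on the data, with the following property. Let $0\le\tau\le\varepsilon$, and let $x$ be an $F$-trajectory in $\Omega$ with $|x(0)-x^*(0)|\le\varepsilon$ that solves (3.2) for $t\ge\tau$. Then, on its interval of definition,*
$$|x-x^*|\le C_1(\varepsilon+\Lambda),\tag{3.3}$$
*and for all $i$ and a.e. $t\ge\tau$,*
$$\dot w_i+C_0\lambda w_i\ge\big(\dot\lambda-C_0\lambda(1-\lambda)\big)\phi_i(x^*)+\frac{\lambda\rho}L-C_2(1-\lambda)k(\varepsilon+\Lambda).\tag{3.4}$$
*If on $[0,\tau]$ the velocity $\dot x$ maximizes $\langle\nabla\phi_{i_0}(x),\cdot\rangle$ over $F(t,x)$, then (3.4) also holds there for $i=i_0$.*

*Proof.* Put $d\doteq|x-x^*|$. Since $|\pi(t,x)-\dot x^*|\le Lkd$, we have $\dot d\le Lkd+2L\lambda$ for $t\ge\tau$, and $\dot d\le2L$ before. Grönwall's lemma gives (3.3) with $C_1=3Le^{L\ell(T)}$.

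Let $\Gamma'$ be a Lipschitz constant for the gradients on $\Omega$. Every $v$ in the right-hand side of (3.2) satisfies
$$\langle\nabla\phi_i(x),v\rangle\ge(1-\lambda)\Big(\frac d{dt}\phi_i(x^*)-(\Gamma+\Gamma')Lkd\Big)+\lambda\Big(\frac\rho L-C_0\phi_i(x)\Big).$$
A maximizing velocity satisfies this inequality for $i_0$ a fortiori. Substituting $\phi_i(x)=w_i+(1-\lambda)\phi_i(x^*)$ gives (3.4) with $C_2=(\Gamma+\Gamma')LC_1$. $\square$

**Lemma 3.3.** *Let $h\in\,]0,T]$ and $\theta,\alpha>0$ satisfy $\alpha e^{cJ(h)+T/h}<1$ and*
$$|I|\int_Ik\le\theta\int_I\rho\qquad\text{whenever }|I|\le2h.\tag{3.5}$$
*Define*
$$\mu(t)\doteq\alpha\,e^{cJ(\min\{t,h\})},\qquad\lambda(t)\doteq\min\{1,\mu(t)e^{t/h}\}.\tag{3.6}$$
*Then $\lambda$ is absolutely continuous, $\lambda\ge\alpha$, and*
$$\Lambda(t)\le2\min\{t,h\}\,\lambda(t),\qquad\int_0^tk\Lambda\le15\,\theta R(t).\tag{3.7}$$

*Proof.* If $J(0)=\infty$, then $\lambda=1$ near $0$. Otherwise $\mu$ is absolutely continuous on $[0,T]$. The first two claims follow.

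Since $c\rho\le1/2$, the function $\sqrt t\,\lambda(t)$ is nondecreasing, and so $\Lambda(t)\le2t\lambda(t)$. On $[h,T]$ we have $\lambda<1$ and $\dot\lambda=\lambda/h$. There
$$\Lambda(t)=\Lambda(h)+h(\lambda(t)-\lambda(h))\le2h\lambda(t).$$

For the last claim, keep $[0,t]$ as one interval if $t\le2h$, and otherwise divide it into intervals with lengths in $[h,2h]$. Let $I$ be one of the intervals and $t'$ its right endpoint. Then $\Lambda\le2|I|\lambda(t')$ on $I$. As $\mu$ is nonincreasing, $\lambda\ge e^{-2}\lambda(t')$ on $I$. Hence
$$\int_Ik\Lambda\le2\theta\lambda(t')\int_I\rho\le2e^2\theta\int_I\lambda\rho,$$
and we sum over $I$. $\square$

*Proof of Theorem 3.1.* **1.** We fix the constants. Let
$$C_3\doteq C_2e^{C_0T},\qquad\theta\doteq\frac1{60LC_3},\qquad A_0\doteq8LC_3,$$
and let $a>0$ satisfy $\phi_i(z)\ge a$ for all $i\notin\mathcal I(z)$. By (W) we can choose $h\le\min\{1,T,1/C_0\}$ such that (3.5) holds and
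$$C_3\,\ell(h)\le\kappa/2,\qquad(3\Gamma C_1+1)h\le a/2.\tag{3.8}$$
Set $\varepsilon_0\doteq h$ and $A\doteq\max\{1/h,\ A_0\ell(T)/r(h)\}$. Then $A\ge A_0>1$.

Let $\tau\doteq0$ in cases (i) and (ii). In case (iii) let
$$\tau\doteq\frac{\kappa\varepsilon}{6\Gamma L},\qquad\varpi(\varepsilon)\doteq\sup_{\tau\le t\le T}\frac{\varepsilon\,\ell(t)}{r(t)}.$$
Write the last quotient as $(\varepsilon/t)\cdot(t\ell(t)/r(t))$. Both factors are bounded uniformly in $\varepsilon$. The first is small for $t\ge\sqrt\varepsilon$, and by (W) the second is small for $t\le\sqrt\varepsilon$. Thus $\varpi(0+)=0$. In all three cases $\omega\ge\varepsilon$. Put $\alpha\doteq A\omega$.

**2.** Suppose first that $\alpha e^{cJ(h)+T/h}\ge1$. A $G$-trajectory from $x_0$ satisfies $\frac d{dt}\phi_i(x)\ge-C_0\phi_i(x)$, so it is interior on $[0,T]$. Since $\omega$ is bounded below and $\Omega$ is bounded, (3.1) holds.

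From now on $\alpha e^{cJ(h)+T/h}<1$, and $\lambda$ is given by (3.6). We start from $x_0$. On $[0,\tau]$ we use velocities that maximize $\langle\nabla\phi_{i_0}(x),\cdot\rangle$ over $F(t,x)$; the existence theorem applies to the set of maximizers. Afterwards we solve (3.2). This defines $x$ up to time $T$ or up to its first contact with $\partial\Omega$. We show that all $\phi_i(x)$ are positive on this closed interval, which excludes a contact.

**3.** Consider the first term on the right of (3.4). It vanishes a.e. where $\lambda=1$. Where $\lambda<1$,
$$\dot\lambda-C_0\lambda(1-\lambda)\ge-\frac{c\lambda\rho}{t}\,\mathbf 1_{\{t<h\}}.$$
The term is therefore nonnegative for $t>h$. If $i\in\mathcal I(z)$, then $\phi_i(x^*(t))\le\Gamma Lt$, and the term is at least $-\lambda\rho/(2L)$ at all times.

We integrate (3.4) from $s$ to $t$, using that the integrating factor lies in $[1,e^{C_0T}]$. By (3.7) and the choice of $\theta$,
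$$e^{C_0\int_s^t\lambda}\,w_i(t)\ge\Big[w_i(s)-\frac{R(s)}{2L}\Big]+Z(t),\tag{3.9}$$
where
$$Z(t)\doteq\frac{R(t)}{4L}-C_3H(t),\qquad H(t)\doteq\varepsilon\int_0^t(1-\lambda)k\le\varepsilon\ell(t).$$
Inequality (3.9) is valid for $s\ge h$ and all $i$, for $s\ge\tau$ and $i\in\mathcal I(z)$, and in case (iii) for $s=0$ and $i=i_0$.

**4.** We have $Z(t)>0$ whenever $t>0$ and $R(t)\ge A_0H(t)$. Since $R(t)\ge A\omega\,r(t)$, this holds for $t\ge h$ in all cases, and for $t\ge\tau$ in case (iii).

In case (i) it holds for every $t>0$. Indeed, let $s>0$ satisfy $\lambda(s)<1$. By (2.1),
$$1>\mu(s)\ge A\min\{1,\varepsilon\ell(s)/r(s)\},$$
so $\mu(s)\ge A\varepsilon\ell(s)/r(s)$. As $\lambda\ge\mu(s)$ on $[0,s]$, we obtain $R(s)\ge A\varepsilon\ell(s)\ge AH(s)$. The inequality $R\ge AH$ extends to all times, because $R$ is increasing and $H$ is constant on intervals where $\lambda=1$.

**5.** Let $i\in\mathcal I(z)$, so that $w_i(0)=\phi_i(x_0)>0$. Note that $\phi_i(x)\ge w_i$.

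In case (i), positivity follows from (3.9) with $s=0$. The same is true in case (ii), since $w_i(0)\ge\kappa\varepsilon$, while $Z\ge-\kappa\varepsilon/2$ on $[0,h]$ by (3.8).

In case (iii), we have $\frac d{dt}\phi_{i_0}(x)\ge-C_0\phi_{i_0}(x)$ on $[0,\tau]$, and for $t\ge\tau$ we use (3.9) with $s=0$. For the other active indices, $\phi_i(x)\ge\kappa\varepsilon-\Gamma L\tau>0$ on $[0,\tau]$, and
$$w_i(\tau)-\frac{R(\tau)}{2L}\ge\kappa\varepsilon-3\Gamma L\tau>0.$$
For $t\ge\tau$ we use (3.9) with $s=\tau$.

**6.** Let $i\notin\mathcal I(z)$. On $[0,h]$ both $\phi_i(x)$ and $\phi_i(x^*)$ are at least $a-\Gamma(\varepsilon+Lh)\ge a/2$. Moreover $\varepsilon\le\alpha/A\le h\lambda(h)$ and $R(h)\le\Lambda(h)\le2h\lambda(h)$. By (3.3) and (3.8),
$$w_i(h)-\frac{R(h)}{2L}\ge\lambda(h)\Big(\frac a2-3\Gamma C_1h-h\Big)\ge0.$$
Hence (3.9) with $s=h$ gives positivity for $t\ge h$.

Thus $x$ is interior on $[0,T]$. Finally, (3.3) and (3.7) give
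$$\|x-x^*\|_{L^\infty}\le C_1\big(1+2hAe^{cJ(h)+T/h}\big)\,\omega.\qquad\square$$

## 4. Lower bounds

### 4.1. A convex set with a curved edge

**Theorem 4.1.** *For every triple of weights there are a system $(\Omega,F)$, with $L=128$ and $\Gamma=2$, and a feasible trajectory $x^*$ with the following properties. The set $\Omega\subset\mathbb R^3$ is convex. The sets $F(t)$ are convex, do not depend on $x$, and contain $\frac{\rho(t)}8\overline B$. For each $\varepsilon\in\,]0,1]$ there is a nonempty open set $O_\varepsilon\subset\Omega\cap B(x^*(0),\varepsilon)$ such that every feasible trajectory starting in $O_\varepsilon$ satisfies*

(i) *$|x(T)-x^*(T)|\ge\kappa$, if (D) fails;*

(ii) *$|x(T)-x^*(T)|\ge\kappa\,\omega_2(\varepsilon)$, if $k=M$ and $\rho/M$ is nondecreasing.*

*Here $\kappa>0$ does not depend on $\varepsilon$.*

**Remark 4.1.** Together with Theorem 3.1, part (i) proves the criterion announced in the introduction. It requires no monotonicity of the weights. By Remark 3.1, three is the least dimension in which (i) can occur under (W).

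*Proof.* By Remark 3.2 and a simultaneous dilation of time and space, we may take $M\equiv1$ and $T=1$. The dilation changes only $b$ and $\kappa$.

**1.** We construct the system. Let
$$\phi_1=x_1,\qquad\phi_2=x_2-x_3^2/32,\qquad\phi_3=2-x_1,\qquad\phi_4=2-x_2.$$
These functions are concave and (SC) holds. On $\Omega$ we have $|x_3|\le8$.

For $j\ge0$ put $t_j\doteq2^{-j}$ and $I_j\doteq[t_{j+1},t_j]$. Let $\delta\doteq\rho/8$, and let $\delta_j$ be its mean over $I_j$. Let $p:[0,1]\to\mathbb R^2$ be continuous and affine on each $I_j$, with $p(t_j)=t_j\mathbf e_1$ for even $j$ and $p(t_j)=t_j\mathbf e_2$ for odd $j$. On $I_j$ one component of $p$ is $t_j-t$ and the other is $2(t-t_{j+1})$. Define
$$y_i^*(t)\doteq p_i(t)+\int_{t_{j+1}}^t(\delta-\delta_j)\qquad(t\in I_j,\ i=1,2).$$
The integral vanishes at both ends of $I_j$ and is $\frac18$-Lipschitz. Hence $y_i^*\ge0$ and $y^*(t_j)=p(t_j)$. Set
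$$x^*(t)\doteq\big(y_1^*(t),\ y_2^*(t)+t^2/32,\ t\big),\qquad F(t)\doteq\operatorname{co}\big(\{\dot x^*(t)\}\cup\delta(t)[-1,1]^3\big).$$
Then $x^*$ is feasible, $x^*(0)=0$, and $F(t)\subset3\overline B$.

All $\phi_i$ equal $1$ at $\bar x=(1,1,0)$. For $x\in\Omega$, the vector $v=\delta(t)(\bar x-x)/8$ lies in $F(t)$, and concavity gives $\langle\nabla\phi_i(x),v\rangle\ge\delta(t)(1-\phi_i(x))/8$. Thus (B3) holds with $b=1/2$ and $L=128$.

**2.** Let $0<\varepsilon\le1/2$, and let $x$ be a feasible trajectory starting at the point $x^\varepsilon\doteq(0,\varepsilon^2/32,\varepsilon)$ of the edge $\{\phi_1=\phi_2=0\}$. By measurable selection,
$$\dot x=(1-\lambda)\dot x^*+\lambda\delta v,\qquad\lambda(t)\in[0,1],\quad v(t)\in[-1,1]^3.$$
With $\Lambda(t)=\int_0^t\lambda$, we have
$$x_3\ge\varepsilon+t-2\Lambda,\qquad|x_3|\le\varepsilon+t.\tag{4.1}$$
Put $\xi_i\doteq\phi_i(x)-y_i^*$ for $i=1,2$. Then $\xi_i(0)=0$ and
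$$\dot\xi_1=\lambda(\delta v_1-\dot y_1^*),\qquad\dot\xi_2=\lambda(\delta v_2-\dot y_2^*)+\frac{(1-\lambda)(t-x_3)-\lambda\delta v_3x_3}{16}.$$
By (4.1), on $I_j$,
$$\dot\xi_1\le\lambda(\delta_j-\dot p_1),\qquad\dot\xi_2\le\lambda(\delta_j-\dot p_2)+\eta-\frac\varepsilon{16},\tag{4.2}$$
where $\eta\doteq\big(2\Lambda+(2\varepsilon+t)\lambda\big)/16\ge0$. This error term satisfies
$$\int_0^t\eta\le\frac{3t+2\varepsilon}{16}\,\Lambda(t)\le\frac{\Lambda(t)}4.\tag{4.3}$$
Let $S\doteq-\xi_1-\xi_2$. Since $\dot p_1+\dot p_2=1$ and $\delta_j\le1/8$, we get
$$\dot S\ge(1-2\delta_j)\lambda-\eta+\frac\varepsilon{16}\ \text{ on }I_j,\qquad\text{and hence}\qquad S\ge\frac\Lambda2\ge0.\tag{4.4}$$

**3.** We show that $S$ nearly doubles on $I_j$ when $\delta_j$, $t_j$ and $\varepsilon$ are small. Write $S_j\doteq S(t_j)$, $\lambda_j\doteq\int_{I_j}\lambda$ and $\eta_j\doteq\int_{I_j}\eta$. By (4.3) and (4.4),
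$$\lambda_j\le2S_j,\qquad2\eta_j\le(t_j+\varepsilon)S_j.\tag{4.5}$$
Let $i$ be the index with $\dot p_i=-1$ on $I_j$, and $i'$ the other one. Since $y^*_{i'}(t_{j+1})=0$ and $y_i^*(t_j)=0$, feasibility gives $\xi_{i'}(t_{j+1})\ge0$ and $\xi_i(t_j)\ge0$. Therefore
$$S_{j+1}\le\xi_i(t_j)-\xi_i(t_{j+1})\le(1+\delta_j)\lambda_j+\eta_j.$$
Integrating (4.4) over $I_j$ and using this inequality, we find
$$S_j\ge2S_{j+1}-3\delta_j\lambda_j-2\eta_j+\frac{\varepsilon t_j}{32}.$$
In view of (4.5), the numbers $\sigma_j\doteq S_j/t_j\ge0$ satisfy
$$\sigma_j\ge e^{-(6\delta_j+t_j+\varepsilon)}\Big(\sigma_{j+1}+\frac\varepsilon{32}\Big).$$
Now $\sum_jt_j=2$ and $\delta_j\le\frac14\int_{I_j}\rho(s)\,ds/s$. Setting $P_\nu\doteq\exp(-2-\nu\varepsilon-2J(t_\nu))$ and iterating, we obtain
$$\sigma_0\ge\frac\varepsilon{32}\sum_{\nu\ge1}P_\nu,\qquad\text{and}\qquad\sigma_0\ge P_\nu\sigma_\nu\ \text{ for every }\nu.\tag{4.6}$$
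Also $\sigma_0\le2|x(1)-x^*(1)|$, because $|\nabla(\phi_1+\phi_2)|\le2$ on $\Omega$.

**4.** If $J(0)<\infty$, then (4.6) gives
$$\sigma_0\ge\frac{e^{-2-2J(0)}}{32}\cdot\frac{\varepsilon}{e^\varepsilon-1}\ge\frac{e^{-2-2J(0)}}{64}.$$

Suppose now that $k=1$ and that $\rho$ is nondecreasing. Fix $t\in\,]0,1]$ and let $\bar\rho\doteq r(t)/t$. Then $\rho\le2\bar\rho$ on $]0,t/2]$, and so $J(t_\nu)\le J(t)+1+2\bar\rho\nu$ for all $\nu$. Summing a geometric series,
$$\sigma_0\ge\frac{e^{-9}}{32}\,e^{-2J(t)}\,\frac{\varepsilon}{\varepsilon+4\bar\rho}\ge\frac{e^{-9}}{160}\,e^{-2J(t)}\min\Big\{1,\frac\varepsilon{\bar\rho}\Big\}.$$
The supremum over $t$ yields $\sigma_0\ge e^{-9}\omega_2(\varepsilon)/160$.

**5.** We have proved the lower bounds for feasible trajectories from $x^\varepsilon$. By compactness they remain true, with half the constant, for all initial points in a relative neighborhood of $x^\varepsilon$ in $\Omega$. Since $|x^{\varepsilon/2}|<\varepsilon$, we take for $O_\varepsilon$ the intersection of $\operatorname{Int}\Omega$ with a small ball about $x^{\varepsilon/2}$. $\square$

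A modification of this system shows the effect of an unbounded Lipschitz constant.

**Proposition 4.2.** *Let $T=1$, $M=1$, $k(t)=t^{-\gamma}$ with $0<\gamma<1$, and let $\rho\in\,]0,1]$ be constant. There are a system with these weights, with $L=128$ and $\Gamma=2$, and a feasible trajectory for which $E(\varepsilon)\ge\kappa\,\varepsilon^{2\rho/\gamma}$ for some $\kappa>0$ and all $\varepsilon\in\,]0,1]$.*

*Proof.* Keep $\Omega$ and $x^*$. In the definition of $F$, replace $\dot x^*(t)$ by $\dot x^*(t)-\zeta(t,x)\mathbf e_2$, where
$$\zeta(t,x)\doteq\tfrac12\min\{1,\ t^{-\gamma}|x_3-t|\}.$$
Then (B1)–(B3) hold, and $x^*$ is still a trajectory. The only change in Step 2 is an additional term $-(1-\lambda)\zeta\le0$ in $\dot\xi_2$, so (4.1)–(4.6) remain valid.

For $t\le(\varepsilon/4)^{1/\gamma}$, (4.1) gives $x_3-t\ge\varepsilon/2$, and thus $\zeta=1/2$. For such $t$,
$$S(t)\ge\frac{\Lambda(t)}2+\int_0^t(1-\lambda)\zeta=\frac t2.$$
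Let $\nu$ be the first index with $t_\nu\le(\varepsilon/4)^{1/\gamma}$. Then $\sigma_\nu\ge1/2$, the product $\nu\varepsilon$ is bounded, and $e^{-2J(t_\nu)}=t_\nu^{2\rho}$. We conclude by the second inequality in (4.6) and Step 5. $\square$

**Corollary 4.3.** *Let $T=1$, let $\rho\in\,]0,1]$ be constant, and let $c=1/(2\Gamma L^2)$.*

(i) *Consider either the systems with $M=1$ and $k\in L^q$, where $1\le q<\infty$, or those with $k=M$ and $e^{qM}\in L^1$, where $q>0$. In both classes $E(\varepsilon)=O(\varepsilon^{\min\{1,cq\rho\}})$. Each class contains an example, with $L=128$ and $\Gamma=2$, for which $E(\varepsilon)\ge\kappa\,\varepsilon^{4q\rho}$.*

(ii) *Let $\Phi:[0,\infty[\,\to[0,\infty[$ be convex and strictly increasing, with $\Phi(s)\ge s^2$. Then $E(\varepsilon)\to0$ for all feasible trajectories of all systems with $k=M$ and $\Phi(M)\in L^1$ if and only if*
$$\int_1^\infty\frac{\log\Phi(s)}{s^2}\,ds=\infty.\tag{4.7}$$

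Conditions such as (4.7), and their use through Jensen's inequality, are familiar from the theory of mappings of finite distortion [11].

*Proof.* Condition (W) holds in all these classes.

**1.** In the first class of (i) put $u\doteq t^{-1/q}$. In the second put $u\doteq\log(C/t)$, with $C\doteq\max\{e,\int_0^1e^{qM}\}$. Hölder's inequality, respectively Jensen's inequality $m(t)/t\le u/q$, gives
$$\ell(t)/r(t)\le C'u,\qquad J(t)\ge q\rho\log u-C'$$
for some $C'$. Since $u\ge1$, the upper bound follows from Theorem 3.1 and from $\min\{1,\varepsilon u\}\le(\varepsilon u)^\beta$ with $\beta=\min\{1,cq\rho\}$.

**2.** For the first class, the example is Proposition 4.2 with $\gamma=1/(2q)$. For the second, take $M(t)=\rho+\frac1{2q}\log\frac1t$. Since $m(t)\ge tM(t)$, we have $\ell/r\ge M/\rho$ and $J\le2q\rho\log(M/\rho)$. Choosing $t$ with $M(t)=\rho/\varepsilon$ gives $\omega_2(\varepsilon)\ge\varepsilon^{4q\rho}$, and Theorem 4.1(ii) applies.

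**3.** By Tonelli's theorem, (4.7) is equivalent to $\int^\infty du/(u\,\Phi^{-1}(u))=\infty$. If $\Phi(M)\in L^1$, Jensen's inequality gives $m(t)\le t\,\Phi^{-1}(C/t)$ for some $C$, so (4.7) implies (D).

If (4.7) fails, take $M(t)=\Phi^{-1}(\Phi(\rho)t^{-1/2})$. Then $\Phi(M)\in L^1$ and $J(0)\le\rho\int_0^1dt/(tM(t))<\infty$, so Theorem 4.1(i) applies. $\square$

For instance, (D) fails for $\rho=1$ and $M(t)=(1+|\log t|)^2$, which belongs to every $L^p$ with $p<\infty$.

### 4.2. Sharpness of condition (W)

It is not enough that the quotient in (W) be bounded. We work on the time interval $[-1,3]$, with $M=k=1$ and $\rho(t)\doteq\operatorname{dist}(t,\{0,2\})$. The set $\{\rho\le s\}$ has measure at most $4s$, so $\int_I\rho\ge|I|^2/8$. Thus the quotient in (W) is at most $8$. Condition (D) holds at the initial time $-1$.

**Proposition 4.4.** *For these weights there are a system, with $\Omega\subset\mathbb R^2$ smooth and $F$ independent of $x$, and a feasible trajectory $x^*$ with endpoints in $\operatorname{Int}\Omega$, such that every interior trajectory satisfies $\|x-x^*\|_{L^\infty}\ge1/2$.*

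*Proof.* **1.** Let $\psi(t)\doteq-t^2/2$ on $[-1,1]$ and $\psi(t)\doteq-1+(t-2)^2/2$ on $[1,3]$, so that $\rho=|\psi'|$. Set
$$x^*(t)\doteq(t,\psi(t)),\qquad F(t)\doteq\operatorname{co}\Big(\{\dot x^*(t)\}\cup\frac{\rho(t)}{10}\overline B\Big).$$
Choose a smooth bounded open set $D_1$ with
$$\{|x_1|\le\tfrac12,\ -1\le x_2\le\psi(x_1)\}\subset\overline{D_1}\subset\{|x_1|<1,\ x_2\le\psi(x_1)\},$$
and put $D_2\doteq(2,-1)-D_1$. Let $\Omega$ be a large closed disc with $D_1\cup D_2$ removed. Then $x^*$ is feasible, and its endpoints lie in $\operatorname{Int}\Omega$. Condition (B3) holds because $F(t)$ contains $\frac{\rho(t)}{10}\overline B$.

**2.** Suppose that $x$ is interior and $\|x-x^*\|_{L^\infty}<1/2$. We claim that $x_2(0)>0$. For $|t|\le1$ we have $x_2(t)>-1$, and therefore
$$|x_1(t)|\le\tfrac12\ \Longrightarrow\ x_2(t)>-x_1(t)^2/2.\tag{4.8}$$
Assume $x_2(0)\le0$. Then $x_1(0)\ne0$ by (4.8). On $[-1,1]$, replacing $x(t)$ by $(-x_1(-t),x_2(-t))$ preserves the inclusion, the distance to $x^*$, and (4.8). So we may assume $x_1(0)<0$.

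As $x_1(1)>1/2$, there is a first $t\in\,]0,1[$ with $x_1(t)=t/2$. For $s\in[0,1]$, every $v\in F(s)$ satisfies $v_2+sv_1\le s/5$. Integration by parts gives
$$x_2(t)\le\frac{t^2}{10}-t\,x_1(t)+\int_0^tx_1\le\frac{t^2}{10}-\frac{t^2}2+\frac{t^2}4<-\frac{t^2}8.$$
This contradicts (4.8) and proves the claim.

**3.** The same argument applied to $(2,-1)-x(2-t)$ shows that $x_2(2)<-1$. But for $t\in[0,2]$ every $v\in F(t)$ satisfies $v_2\ge\psi'(t)$. Hence $x_2(2)\ge x_2(0)-1>-1$, a contradiction. $\square$

**Remark 4.2.** In the time variable $s=\int\rho\,dt$, this system has margin $1$ and $k=M=1/\rho$. Moreover $\int M^p\,ds=\int\rho^{1-p}\,dt<\infty$ for all $p<2$. The condition $M\in L^2$, which by Remark 3.1 suffices for smooth or planar sets, is thus optimal in the Lebesgue scale.

## 5. Semicontinuous solutions to Hamilton–Jacobi–Bellman equations with state constraints

Consider the control system $\dot x=f(t,x,u)$, $u(t)\in U(t)$. The value function $V(t_0,x_0)$ is the infimum of
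$$g(x(T))+\int_{t_0}^Tf_0(t,x(t),u(t))\,dt$$
over the processes on $[t_0,T]$ that start at $x_0$ and remain in $\Omega$. We keep the assumptions (H1)–(H6) of [7].

**(H)** The map $U$ is measurable with nonempty closed values. The functions $f$ and $f_0\ge0$ are measurable in $t$, continuous in $u$, and Lipschitz in $x$ uniformly in $(t,u)$. They are bounded for $x\in\Omega$ and $u\in U(t)$, and the sets $\{(f(t,x,u),f_0(t,x,u)+s)\mid u\in U(t),\,s\ge0\}$ are closed and convex. The function $g:\Omega\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and not identically $+\infty$. Each $y$ with $g(y)<\infty$ is a limit of points $y_j\in\operatorname{Int}\Omega$ with $g(y_j)\to g(y)$.

The uniform outward pointing condition (H7) of [7] is weakened as follows.

**(OP)** There are $L\ge1$, $b>0$ and a measurable $\rho$, with $0<\rho\le1$ a.e., such that for a.e. $t$ and all $x\in\Omega$ some $u\in U(t)$ satisfies $\langle\nabla\phi_i(x),f(t,x,u)\rangle\le-\rho(T-t)/L$ for all $i$ with $\phi_i(x)\le b$.

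In this section (W) and (D) refer to the weights $\rho,1,1$. Thus (W) holds if $1/\rho\in L^1$, and (D) reads $\int_0^T\rho(t)\,dt/t=\infty$. We use the solution class of [7, Theorem 4.1].

**Definition.** A lower semicontinuous $W:[0,T]\times\Omega\to\mathbb R\cup\{+\infty\}$ is a *solution* if $W(T,\cdot)=g$, the epigraph of $W(t,\cdot)$ is an absolutely continuous set-valued map of $t$, and the following holds for a.e. $t$. Whenever $W(t,x)<\infty$ and $(p_t,p_x,p_0)$ lies in the negative polar of the contingent cone to the epigraph of $W$ at $(t,x,W(t,x))$,
$$-p_t+\sup_{u\in U(t)}\{-\langle p_x,f(t,x,u)\rangle+p_0f_0(t,x,u)\}\ge0,\tag{5.1}$$
with equality if $x\in\operatorname{Int}\Omega$.

**Theorem 5.1.**

(i) *Assume (SC), (H), (OP) and (W). If (D) holds, or $N=1$, or $n\le2$, or $g$ is finite and continuous, then $V$ is the unique solution.*

(ii) *For every $\rho$ violating (D), there are data satisfying (SC), (H) and (OP), with $\Omega\subset\mathbb R^3$ convex, that admit two distinct bounded solutions.*

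(iii) *There are data satisfying (SC), (H), (OP) and (D), with $N=1$, $n=2$, $g$ linear and the quotient in (W) bounded, that admit two distinct bounded solutions.*

The second solution in (ii) and (iii) comes from the next proposition. Let $f=u$ and $f_0=0$. Denote by $\mathcal Y$ the closed set of pairs $(\xi,\gamma)$, where $\xi$ is a feasible trajectory on $[0,T]$ and $\gamma\ge g(\xi(T))$. Denote by $\mathcal Y^\circ\subset\mathcal Y$ the closure of the set of those pairs in which $\xi$ is interior.

**Proposition 5.2.** *Assume (SC) and (H), with $f=u$, $f_0=0$, $0\in U(t)$ and $g$ bounded. Then both $V$ and*
$$V^\circ(t,x)\doteq\min\{\gamma\mid(\xi,\gamma)\in\mathcal Y^\circ,\ \xi(t)=x\}$$
*are bounded solutions.*

*Proof.* Since $0\in U(t)$, the same formula with $\mathcal Y$ in place of $\mathcal Y^\circ$ defines $V$. Let $W$ be either function and $\mathcal Z$ the corresponding set.

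**1.** By (H), $\mathcal Z$ contains $(\xi,g(x))$ for each constant path $\xi\equiv x\in\Omega$. Hence $W$ is bounded and $W(T,\cdot)=g$. By compactness the minimum is attained and $W$ is lower semicontinuous. If $(\xi,\gamma)$ is a minimizer for $(t,x)$, then
$$W(s,\xi(s))\le W(t,x)\qquad\text{for all }s\in[0,T].\tag{5.2}$$
As $U$ is bounded, the epigraph of $W(t,\cdot)$ is Lipschitz in $t$.

**2.** Let $t\in\,]0,T[$ be a Lebesgue point of $U$ for the Hausdorff distance. Almost every $t$ is such a point. The right difference quotients of $\xi$ at $t$ have a cluster point $v\in U(t)$. By (5.2), the vector $(1,v,0)$ is contingent to the epigraph. This gives (5.1).

**3.** Let in addition $x\in\operatorname{Int}\Omega$, and let $v\in U(t)$ be arbitrary. Define $\zeta$ by $\zeta(t)=x$, with $\dot\zeta(s)$ the projection of $v$ on $U(s)$. For small $h$, the path $\zeta$ is interior on $[t-h,t]$.

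Consider the path that is constant up to $t-h$, follows $\zeta$ up to $t$, and then follows $\xi$. Paired with $\gamma$, it belongs to $\mathcal Z$. For $\mathcal Y^\circ$, this is seen by approximating $(\xi,\gamma)$ by pairs $(\xi_j,\gamma_j)$ with $\xi_j$ interior, and translating $\zeta$ by $\xi_j(t)-x$. Thus $W(t-h,\zeta(t-h))\le W(t,x)$, and $(-1,-v,0)$ is contingent to the epigraph. This gives equality in (5.1). $\square$

*Proof of Theorem 5.1.* **1.** For (i) we rely on the proof of [7, Theorem 4.1]. Under (SC) and (H), that proof shows that $V$ is the unique solution provided two properties hold.

(P1) For each $t\in\,]0,T]$ and $x\in\Omega$, some feasible process on $[0,t]$ ends at $x$.

(P2) For each feasible process $(x,u)$ on $[t_0,T]$ with finite cost, there are interior processes $(x_j,u_j)$ with $x_j(t_0)\to x(t_0)$ whose costs have upper limit at most the cost of $(x,u)$.

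Indeed, (H7) enters there only to provide (P1) in Proposition 4.5 and (P2) in Step 1 of Proposition 4.7.

The reversed dynamics $-f(T-t,x,U(T-t))$ satisfy (B1)–(B3) and have convex values. The $G$-trajectories of Sect. 3 give (P1) at interior points, and compactness gives it at boundary points.

**2.** To prove (P2), let $M_0$ bound $|f|+f_0$, and put
$$\bar w\doteq M_0T+M_0+3,\qquad\chi(w)\doteq\operatorname{sign}(w)\max\{0,|w|-M_0T-1\}.$$
On $\Omega\times[-\bar w,\bar w]$ consider
$$F(t,x,w)\doteq\{(-f(T-t,x,u),\,s-\chi(w))\mid u\in U(T-t),\ f_0(T-t,x,u)\le s\le M_0\}.$$
Within distance $1$ of the two new faces, all velocities point inward at rate at least $1$. So this is a system with weights $\rho,1,1$. Along trajectories starting with $w=0$ we have $\chi(w)=0$.

Apply Theorem 3.1 on $[0,T-t_0]$ to the reference trajectory $\big(x(T-t),\int_{T-t}^Tf_0\big)$ and the initial points $(y_j,0)$, where $y_j\to x(T)$ is given by (H). The new constraints are inactive at $(x(T),0)$.

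- If (D) holds, use part (i) of that theorem.
- If $N=1$ or $n\le2$, use (ii) or (iii), as in Remark 3.1.
- If $g$ is continuous, take instead $y_j=x(T)+v/j$, where $\langle\nabla\phi_i(x(T)),v\rangle>0$ for all active $i$, and use (ii).

In each case we obtain interior trajectories converging uniformly to the reference one. Reversing time and selecting controls measurably gives (P2).

**3.** For (ii), take the system of Theorem 4.1 with weights $\rho,1,1$, and set $U(t)\doteq-F(T-t)$, $f=u$, $f_0=0$. Choose closed balls $B_j\subset O_{1/j}$. Let $g=0$ on the closed set $\{x^*(0)\}\cup\bigcup_jB_j$, and $g=1$ elsewhere. Then (H) and (OP) hold.

Following $x^*$ backwards shows that $V(0,x^*(T))=0$. An interior trajectory of zero cost ends in some $B_j$, so by Theorem 4.1(i) it starts at distance at least $\kappa$ from $x^*(T)$. Hence $V^\circ(0,x^*(T))=1$. By Proposition 5.2, both functions are solutions.

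**4.** For (iii), take the system of Proposition 4.4 on $[-1,3]$, with $U=F$, $f=u$, $f_0=0$ and $g(x)=-x_1$. Condition (OP) holds because $F(t)$ contains $\frac{\rho(t)}{10}\overline B$ and $\rho$ is symmetric about $t=1$. The trajectory $x^*$ shows that $V(-1,x^*(-1))\le-3$.

If $V^\circ$ satisfied the same inequality, there would be interior trajectories $\xi^j$ with $\xi^j(-1)\to x^*(-1)$ and $\liminf\xi^j_1(3)\ge3$. Write $\dot\xi^j=(1-\lambda_j)\dot x^*+\lambda_jv_j$, with $\lambda_j\in[0,1]$ and $|v_j|\le1/10$. Then $\dot\xi^j_1\le1-\frac9{10}\lambda_j$, which forces $\int\lambda_j\to0$. Hence $\xi^j\to x^*$ uniformly, contrary to Proposition 4.4. Thus $V^\circ\ne V$. $\square$
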